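# How Many Cases Show That a Probabilistic Network Has No Monotone Ordering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the values of all variables of a probabilistic network are ordered in advance, two evidence configurations suffice to show that the network is not isotone in distribution. We determine how many are needed to show that *no* ordering of the values makes it monotone, assuming that every evidence configuration has positive probability. For a class variable with $k$ values, the worst case is $\Theta(2^k)$. At most $(1+o(1))2^k$ configurations are ever needed, whatever the number of evidence variables and of their values. Conversely, we construct polytrees of size polynomial in $k$, with $k-1$ binary evidence variables, in which all but a vanishing fraction of the $2^{k-1}$ configurations are needed. We also show that searching the $k!$ orderings of the class variable by trial and error takes $(1+o(1))2^{k-1}$ rounds in the worst case. These bounds use no complexity-theoretic assumptions.

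## 1 Introduction

A probabilistic network [1] that is used as a classifier maps each configuration of its evidence variables to a posterior distribution of a class variable. Experts often expect this map to be monotone: higher observations should shift the posterior towards higher classes. Van der Gaag, Bodlaender and Feelders [2] showed that verifying this property is co-NP$^{\mathrm{PP}}$-complete, and co-NP-complete for polytrees. A failure is nevertheless easy to explain once it has been found, since it consists of two cases whose posteriors are in the wrong order.

Kwisthout [3] introduced GLOBAL E-MONOTONICITY, which asks whether the values of the variables *can be ordered* so that the network is monotone. The corresponding question for individual arcs is treated in [4]. In the running example of [3], the class variable is binary, and all orderings are dismissed by listing four evidence configurations. If a short list always existed, then the argument that puts the problem with fixed orderings in co-NP$^{\mathrm{PP}}$ would extend to GLOBAL E-MONOTONICITY. Whether the latter problem is in that class for explicit networks was left open in [3].

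We call such a list a *refutation*, and we determine its worst-case size up to a factor $2+o(1)$. Suppose that the class variable has $k$ values and that all evidence configurations have positive probability. Treating each ordering of the classes separately gives a refutation of size $O(k!)$, and an easy argument improves this to $O(3^k)$. We prove that the worst case lies between $(1-o(1))2^{k-1}$ and $(1+o(1))2^k$. The lower bound holds for explicit polytrees of size polynomial in $k$. Thus the method of listing counterexamples extends to logarithmically many classes, and no further. We know of no earlier bounds on the size of refutations.

The closest classical result is the theorem of Doignon, Bell and Scarf [5, 6, 7]: a system of linear inequalities in $d$ variables without integer solutions has a subsystem of at most $2^d$ inequalities without integer solutions. It does not yield our upper bound, because our unknown is a whole chain of subsets, and the directions of the inequalities are unknown too. The two quantities that we study are analogous to non-redundancy and chain length in constraint satisfaction [8, 9]. Those notions are usually studied for fixed relations of bounded arity, whereas our constraints involve all $k$ values and have arbitrary coefficients. Our lower bound uses the large minimal cutsets of the Boolean lattice discovered by Füredi, Griggs and Kleitman [10].

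Section 2 contains the definitions, and Section 3 introduces the two quantities. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $S\triangle T$ for symmetric difference. For a vector $v$ and a set $S$ of coordinates, $v(S)=\sum_{c\in S}v(c)$. A *prefix* of an ordering is the set of its first $t$ elements, for some $t\ge0$.

### 2.1 Monotonicity and interpretations

Let $\mathbf B$ be a probabilistic network with a class variable $C$ and a set $E$ of evidence variables, all with finitely many values. Let $\Omega$ be the set of values of $C$, and let $k=|\Omega|\ge2$. **We assume throughout that $\Pr(e)>0$ for every configuration $e$ of $E$**, so that all posteriors in the definition of monotonicity exist. Other probabilities may be zero. We write $p_e\in\mathbb R^\Omega$ for $\Pr(C\mid e)$.

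**Definition 1 (orderable network).** An *interpretation* consists of a total ordering $\sigma$ of $\Omega$ and a total ordering of the values of each evidence variable. It induces the coordinatewise order $\preceq$ on configurations. A *violation* is a pair $(e,e')$ such that $e\preceq e'$ and $p_e(S)<p_{e'}(S)$ for some prefix $S$ of $\sigma$. Its *size* is the maximum of $p_{e'}(S)-p_e(S)$ over these prefixes. The network is *orderable* if some interpretation has no violation.

An interpretation has no violation exactly if it makes the network isotone in distribution. Reversing $\sigma$ exchanges isotone and antitone, so GLOBAL E-MONOTONICITY asks whether a network is orderable. Reversing all orderings turns a violation $(e,e')$ into a violation $(e',e)$ of the same size.

### 2.2 Refutations

**Definition 2 (refutation).** A set $R$ of configurations of $E$ is a *refutation* if every interpretation has a violation $(e,e')$ with $e,e'\in R$.

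This definition captures every argument that relies only on the posteriors of the listed configurations.

**Lemma 3.** *A set $R$ is a refutation if and only if no orderable network with the same class and evidence variables has the posteriors $p_e$ for all $e\in R$.*

*Proof.* Violations within $R$ depend only on these posteriors, which gives one direction. Conversely, take an interpretation without a violation in $R$. For each nonempty proper prefix $S$, put
$$q_e(S)=\max\{p_{e'}(S): e'\in R,\ e\preceq e'\},\qquad \max\emptyset=0.$$
These numbers lie in $[0,1]$ and are nondecreasing in $S$, so they are the cumulative probabilities of a distribution $q_e$. They are nonincreasing in $e$, and $q_e=p_e$ for $e\in R$. The network with uniform roots $E$ and the table $q$ for their child $C$ is therefore orderable. □

The positivity assumption is needed for any bound in terms of $k$. Suppose that impossible configurations were allowed and simply ignored. Take one evidence variable with values in $\mathbb Z_t$, $t\ge3$, and $t$ binary ones, whose unit vectors we call $z_i$ ($i\in\mathbb Z_t$). Let only $(i,z_i)$ and $(i+1,z_i)$ be possible, and give a fixed value of a binary class variable posterior $1/3$ and $2/3$, respectively. Monotonicity then requires a cycle in the ordering of $\mathbb Z_t$. If any one configuration is omitted, we can cut the cycle there and order the binary variables by $0<1$, which leaves no violation. So all $2t$ configurations are needed, although $k=2$.

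### 2.3 Tests

Let $a\ne b$ be values of $V\in E$, and let $z$ be a configuration of $E\setminus\{V\}$. We call $d=p_{az}-p_{bz}$ a *difference* for $(V,a,b)$. Note that $d(\Omega)=0$.

**Definition 4 (test).** A *test* is a set $D$ of one or two differences for the same triple $(V,a,b)$. It is called *single* or *double* accordingly. An ordering $\sigma$ of $\Omega$ *passes $D$ with sign* $\varepsilon\in\{1,-1\}$ if $\varepsilon d(S)\ge0$ for all $d\in D$ and all prefixes $S$ of $\sigma$. It *fails* $D$ if it passes with neither sign.

Since $d(\Omega\setminus S)=-d(S)$, an ordering and its reverse pass the same tests. A single test involves two configurations and a double test involves four.

**Lemma 5.** *If $\sigma$ fails a test, then every interpretation containing $\sigma$ has a violation among the configurations of that test. If $\sigma$ passes all tests, then the network is orderable.*

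*Proof.* Suppose that $p_{az}(S)>p_{bz}(S)$ and $p_{az'}(T)<p_{bz'}(T)$ for prefixes $S,T$. If $a<b$, then $(az',bz')$ is a violation. If $b<a$, then $(bz,az)$ is one.

Now suppose that $\sigma$ passes all tests. For values of $V$, write $a\lesssim b$ if $p_{az}(S)\ge p_{bz}(S)$ for all $z$ and all prefixes $S$. This relation is transitive, and it is total because no test is failed. Order the values of each $V$ accordingly, breaking ties arbitrarily. Raising one coordinate of $e$ then never increases $p_e(S)$, so there is no violation. □

## 3 Refutation size and trial and error

A test is a *witness* against $\sigma$ if $\sigma$ fails it but fails no smaller test contained in it. Lemma 5 suggests a search by trial and error. In each round, we propose any ordering of $\Omega$ that passes all witnesses collected so far. Either it passes all tests, or we collect a witness against it.

**Definition 6 (run).** A *run* is a sequence of rounds $(\sigma_1,D_1),\dots,(\sigma_N,D_N)$ in which $D_j$ is a witness against $\sigma_j$, and $\sigma_j$ passes $D_i$ whenever $i<j$. It is *complete* if every ordering of $\Omega$ fails some $D_i$.

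The orderings in a run are distinct. By Lemma 5, every run on a network that is not orderable extends to a complete run, and the configurations of a complete run form a refutation. We consider two quantities, both taken over networks with $k$ classes.

1. The number $\rho(k)$ is the maximum size of a smallest refutation of a network that is not orderable.
2. The number $\lambda(k)$ is the maximum length of a run.

Clearly $\rho(k)\le4\lambda(k)\le4\cdot k!$. A witness against $\sigma$ takes opposite signs on two prefixes of $\sigma$, and no later ordering has both as prefixes. There are $3^k$ nested pairs of sets, so $\lambda(k)\le3^k$. The next section shows that almost every round in a long run uses up a single set, rather than just a pair.

## 4 Upper bounds

We use the triangular rank criterion, familiar from the skew two-families theorem [11]. If vectors $v_1,\dots,v_N\in\mathbb R^r$ and linear forms $\varphi_1,\dots,\varphi_N$ satisfy $\varphi_j(v_i)=0$ for $i<j$ and $\varphi_j(v_j)\ne0$, then $N\le r$. The task is to detect failed tests in a space of dimension much smaller than $2^k$.

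Put
$$m=\lceil 3k/7\rceil,\qquad L=\sum_{t\le m}\binom kt .$$
We have $L\,(3/4)^m\le\sum_t\binom kt(3/4)^t=(7/4)^k$. Since $\frac74(\frac43)^{3/7}=1.9796\ldots$, it follows that
$$kL=O(1.98^k).$$

Let $d\in\mathbb R^\Omega$ have sum zero. Its *sketch* is the vector
$$\operatorname{sk}(d)=\big(|d(A)|\big)_{A\subseteq\Omega,\ |A|\le m}\in\mathbb R^L .$$
We call $d$ *narrow* if its support has at most $m$ elements, and *wide* otherwise. A value is *outer* in an ordering if it is among the first $m$ or the last $m$. An ordering has at most $k/7\le m/3$ values that are not outer. Hence the support of a wide vector contains a value that is outer in any three given orderings.

For an ordering $\sigma$ and a value $y$, let $P$ be the set of values that precede $y$, and define
$$\Delta(d,\sigma,y)=|d(P\cup\{y\})|-|d(P)|.$$
If $\sigma$ passes $\{d\}$ with sign $\varepsilon$, then
$$\Delta(d,\sigma,y)=\varepsilon\,d(y).\tag{1}$$
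So the sign can be read off at any value in the support of $d$. The following lemma says when the sketch suffices for this.

**Lemma 7.** *Fix $\sigma$ and $y$, and let $d$ range over vectors with sum zero.*

1. *There is a linear form that maps $\operatorname{sk}(d)$ to $\Delta(d,\sigma,y)$ for all narrow $d$.*
2. *If $y$ is outer in $\sigma$, there is a linear form that does so for all $d$.*

*Proof.* For part 1, let $f(S)=|d(S)|$ and $\hat f(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(A')$. If $A$ contains a value outside the support of $d$, the terms cancel in pairs and $\hat f(A)=0$. For narrow $d$, Möbius inversion therefore gives
$$f(S)=\sum_{A\subseteq S,\ |A|\le m}\hat f(A).$$
This is a linear form in $\operatorname{sk}(d)$ whose coefficients depend only on $S$. Apply it to $P$ and $P\cup\{y\}$.

For part 2, either both $P$ and $P\cup\{y\}$ have at most $m$ elements, or both their complements do. As $|d(S)|=|d(\Omega\setminus S)|$, the number $\Delta(d,\sigma,y)$ is the difference of two fixed coordinates of the sketch. □

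**Theorem 8.** *Every run has at most $2^{k-1}+2kL$ rounds with a single witness, and at most $8kL$ rounds with a double witness. Consequently,*
$$\lambda(k)\le2^{k-1}+O(1.98^k),\qquad \rho(k)\le2^k+O(1.98^k).$$

*Proof.* Say that an ordering *uses* a partition $\{S,\Omega\setminus S\}$ into nonempty parts if one of the parts is a prefix. Call round $j$ *final* if $\sigma_j$ uses a partition that no later ordering of the run uses. Each partition has at most one last user, so there are fewer than $2^{k-1}$ final rounds.

*Single witnesses.* Let $j$ be a round that is not final, with $D_j=\{d_j\}$. There are prefixes $S^+,S^-$ of $\sigma_j$ with $d_j(S^+)>0>d_j(S^-)$. Both corresponding partitions are used again later. Reversing those later orderings if necessary, we obtain orderings $\tau^+$ and $\tau^-$ that have $S^+$ and $S^-$, respectively, as a prefix, and that pass $D_1,\dots,D_j$.

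Choose $y_j$ in the support of $d_j$. If $d_j$ is wide, choose it outer in $\sigma_j$, $\tau^+$ and $\tau^-$. By (1),
$$\Delta(d_j,\tau^+,y_j)=d_j(y_j),\qquad\Delta(d_j,\tau^-,y_j)=-d_j(y_j).$$
These two numbers are distinct, so at least one differs from $\Delta(d_j,\sigma_j,y_j)$. Let $(S_j,\tau_j)$ be the corresponding pair $(S^+,\tau^+)$ or $(S^-,\tau^-)$. For two rounds $i,j$ of the kind considered, define
$$M_{ij}=d_i(S_j)\,\big(\Delta(d_i,\sigma_j,y_j)-\Delta(d_i,\tau_j,y_j)\big).$$

By construction, $M_{jj}\ne0$. For $i<j$, both $\sigma_j$ and $\tau_j$ pass $\{d_i\}$, and both have the prefix $S_j$. If $d_i(S_j)\neq0$, they pass with the same sign, and the second factor vanishes by (1). Hence $M_{ij}=0$ for all $i<j$.

Divide these rounds into two groups, according to whether $d_j$ is narrow or wide. Within a group, Lemma 7 shows that $M_{ij}$ is a linear form, depending only on $j$, evaluated at
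$$d_i\otimes\operatorname{sk}(d_i)\in\mathbb R^{kL}.$$
By the triangular criterion, each group has at most $kL$ rounds. This proves the first bound.

*Double witnesses.* Let $D_j=\{d_j,d'_j\}$. Since $D_j$ is a witness, both vectors are nonzero, and we can name them so that $\sigma_j$ passes $\{d_j\}$ with sign $1$ and $\{d'_j\}$ with sign $-1$. Choose $y_j$ in the support of $d_j$ and $y'_j$ in the support of $d'_j$. Choose each of them outer in $\sigma_j$ if its vector is wide. For two rounds with double witnesses, define
$$M'_{ij}=d'_i(y'_j)\,\Delta(d_i,\sigma_j,y_j)-d_i(y_j)\,\Delta(d'_i,\sigma_j,y'_j).$$

By (1), $M'_{jj}=2d_j(y_j)d'_j(y'_j)\ne0$. For $i<j$, the ordering $\sigma_j$ passes $\{d_i\}$ and $\{d'_i\}$ with a common sign, so $M'_{ij}=0$.

Divide these rounds into four groups, according to which of $d_j,d'_j$ are wide. Within a group, Lemma 7 shows that $M'_{ij}$ is a linear form, depending only on $j$, evaluated at
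$$\big(d'_i\otimes\operatorname{sk}(d_i),\ d_i\otimes\operatorname{sk}(d'_i)\big)\in\mathbb R^{2kL}.$$
Each group therefore has at most $2kL$ rounds, which proves the second bound.

Finally, a complete run involves at most $2(2^{k-1}+2kL)+4\cdot8kL=2^k+36kL$ configurations. □

The membership proofs in [3] for fixed orderings now extend as follows. For this consequence, the bound $3^k$ would already suffice.

**Corollary 9.** *Fix a constant $c$. Consider networks of size $s$ with $k\le c\log s$, given by explicit rational tables or by circuits that output binary fractions. Under the promise that all evidence configurations have positive probability, GLOBAL E-MONOTONICITY for these networks is in co-NP$^{\mathrm{PP}}$.*

*Proof.* To certify that a network is not orderable, guess the configurations of the polynomially many tests of a complete run. All table entries have a common denominator of polynomial length. So each $\Pr(C=y,e)$ is a #P function up to a known factor, and the differences can be computed exactly with a PP oracle. Whether every ordering fails one of the guessed tests is a co-NP question, which the oracle also answers. Lemma 5 gives soundness. □

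Theorem 5 of [3] asserts co-NP$^{\mathrm{NP}^{\mathrm{PP}}}$-hardness for succinct networks, by a construction with at most three classes. By Corollary 9, such hardness cannot hold for a bounded number of classes under the assumptions of the corollary, unless that complexity class equals co-NP$^{\mathrm{PP}}$. We make no use of that theorem.

## 5 Lower bounds

### 5.1 The construction

Let $n=k-2$ and $\Omega=\{\bot,\top\}\cup[n]$. The evidence variables $X_1,\dots,X_n,Y$ are uniform binary roots. We write a configuration as $(T,y)$, where $T=\{i:X_i=1\}$.

The network $\mathbf B_\gamma$ depends on a function $\gamma$ from subsets of $[n]$ to nonnegative integers such that
$$\gamma(\emptyset)=\gamma([n])=0,\qquad|\gamma(T)-\gamma(T')|\le|T\triangle T'|.\tag{2}$$
In particular, $\gamma(T)\le\min(|T|,n-|T|)$.

To generate $C$, draw $J\in[n]$ uniformly and independently of the evidence. Put $x=X_J$ and use Table 1, in which all other classes have probability zero.

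| | $C=\bot$ | $C=J$ | $C=\top$ |
|---|---|---|---|
| $y=0$ | $(3-x-\gamma(T)/n)/7$ | $(3-2x)/7$ | $(1+3x+\gamma(T)/n)/7$ |
| $y=1$ | $(3-2x)/7$ | $2/7$ | $(2+2x)/7$ |

*Table 1: The distribution of $C$ given $J$, $T$ and $y$.*

In both our applications, $\gamma(T)$ is determined by at most two counters that have at most $n+1$ states each and are updated while reading $X_1,\dots,X_n$. The process is then realized by a polytree with the arcs
$$W_0\to W_1\to\dots\to W_n\to C,\qquad X_i\to W_i,\qquad Y\to C.$$
Here $W_0=J$. The deterministic node $W_i$ stores $J$, the bit $X_J$ if $J\le i$, and the counters after $i$ steps. Every node has at most two parents and $O(n^3)$ values, so the explicit tables have polynomial size. Passing a random index along a chain is a device used for polytrees by Park and Darwiche [12].

Averaging over $J$ gives
$$7n\,p_{T,1}=b_T,\qquad7n\,p_{T,0}=b_T+d_T,$$
with the vectors of Table 2.

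| | $\bot$ | $i\in T$ | $i\in[n]\setminus T$ | $\top$ |
|---|---|---|---|---|
| $b_T$ | $3n-2\lvert T\rvert$ | $2$ | $2$ | $2n+2\lvert T\rvert$ |
| $d_T$ | $\lvert T\rvert-\gamma(T)$ | $-1$ | $1$ | $\lvert T\rvert-n+\gamma(T)$ |

*Table 2: The vectors that determine the posteriors.*

Note that $d_T(\bot)\ge0\ge d_T(\top)$, and that
$$d_T(\{\bot\}\cup S)=|S\triangle T|-\gamma(T)\qquad\text{for all }S\subseteq[n].\tag{3}$$
For $\gamma(T)=1$, this expression is negative at exactly one vertex of the cube, as in the standard tight example for the Doignon–Bell–Scarf theorem.

As an example, take $n=2$ and $\gamma(\{1\})=\gamma(\{2\})=1$. In the order $(\bot,1,2,\top)$, we have $d_{\{1\}}=(0,-1,1,0)$ and $d_{\{2\}}=(0,1,-1,0)$. If $Y$ is ordered by $0<1$, the first vector forbids placing class 1 before class 2, and the second forbids the opposite.

For an ordering $\pi$ of $[n]$, let $I_\pi$ be the interpretation that orders the classes as $(\bot,\pi,\top)$ and every evidence variable by $0<1$.

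**Lemma 10.** *Let $\gamma$ satisfy (2).*

1. *If every ordering of $[n]$ has a prefix $T$ with $\gamma(T)\ge g>0$, then every interpretation of $\mathbf B_\gamma$ has a violation of size at least $g/(7n)$.*
2. *Every violation of $I_\pi$ has the form $((T,0),(T',1))$, where some prefix $S$ of $\pi$ satisfies $|S\triangle T|<\gamma(T)$ and $|S\triangle T'|<\gamma(T')$.*

*Proof.* For part 1, reverse all orderings if necessary, so that $Y$ is ordered by $0<1$. The ordering of $\Omega$ has a prefix $P$ for which $T=P\cap[n]$ satisfies $\gamma(T)\ge g$. Because $d_T(\bot)\ge0\ge d_T(\top)$,
$$d_T(P)\le d_T(\bot)-|T|=-\gamma(T)\le-g.$$
So $((T,0),(T,1))$ is a violation of the required size.

For part 2, every nonempty proper prefix of $(\bot,\pi,\top)$ has the form $P=\{\bot\}\cup S$, with $S$ a prefix of $\pi$. Adding an element to $T$ decreases $b_T(P)$ by 2. By (2) and (3), it changes $d_T(P)$ by at most 2. Hence $p_{T,y}(P)$ is nonincreasing in $T$ for each fixed $y$.

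A violation must therefore have the form $((T,0),(T',1))$ with $T\subseteq T'$. At a violating prefix,
$$p_{T',0}(P)\le p_{T,0}(P)<p_{T',1}(P)\le p_{T,1}(P).$$
Thus $d_T(P)$ and $d_{T'}(P)$ are both negative, and (3) finishes the proof. □

### 5.2 Almost all configurations can be necessary

A family $\mathcal F$ of subsets of $[n]$ is a *cutset* if every ordering of $[n]$ has a prefix in $\mathcal F$. A member $T$ is *essential* if some ordering has $T$ as its only prefix in $\mathcal F$. Füredi, Griggs and Kleitman [10] proved that a cutset can have $(1-o(1))2^n$ essential members. The next lemma is a form of their theorem. We include a proof because we need the cutset to be recognized by small counters.

**Lemma 11.** *For all large $n$, there is a cutset $\mathcal F$ with $\emptyset,[n]\notin\mathcal F$ that has $(1-O(\log n/n))2^n$ essential members. Membership in $\mathcal F$ is determined by two counters with at most $n+1$ states each.*

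*Proof.* Let $h=\lceil2\log_2n\rceil$ and $q=\lfloor n/h\rfloor\ge3$. Partition $[n]$ into blocks $Z_w$, $w\in\mathbb Z_q\setminus\{1\}$, each with at least $h$ elements. Give the elements of $Z_w$ weight $w$, and let $\chi(T)\in\mathbb Z_q$ be the total weight of $T$. Define
$$\begin{aligned}
\mathcal A^-&=\{T:T\cap Z_0=\emptyset\}\ \cup\ \{T:\chi(T)=0,\ |Z_0\setminus T|\ge2\},\\
\mathcal A^+&=\{T:Z_0\subseteq T\}\ \cup\ \{T:\chi(T)=1,\ |T\cap Z_0|\ge2\}.
\end{aligned}$$
Let $\mathcal F$ consist of all other sets. The two counters are $\chi(T)$ and $|T\cap Z_0|$.

We claim that there are no $S\in\mathcal A^-$ and $T\in\mathcal A^+$ with $S\subseteq T$ and $|T\setminus S|\le1$. Every member of $\mathcal A^+$ contains at least two elements of $Z_0$, so such an $S$ would meet $Z_0$, and hence $\chi(S)=0$. Symmetrically, $\chi(T)=1$. This is impossible, because no element has weight 1.

The prefixes of an ordering start in $\mathcal A^-$ and end in $\mathcal A^+$. By the claim, the prefix that follows the last one in $\mathcal A^-$ exists and lies in $\mathcal F$. So $\mathcal F$ is a cutset.

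Call $T$ *good* if $\chi(T)\notin\{0,1\}$ and every block has at least two elements inside $T$ and at least two outside. A good set lies in $\mathcal F$. Choose $a\in T$ of weight $\chi(T)$ and $b\notin T$ of weight $1-\chi(T)$. Both exist, and neither lies in $Z_0$. We form a maximal chain through $T$, one element at a time:

- Going down, remove $a$, then the elements of $T\cap Z_0$, then the rest. All these sets lie in $\mathcal A^-$.
- Going up, add $b$, then the elements of $Z_0\setminus T$, then the rest. All these sets lie in $\mathcal A^+$.

So every good set is essential.

It remains to count. For a uniformly random $T$, some block fails the condition with probability at most $2q(h+1)2^{-h}=O(1/n)$. Fourier inversion on $\mathbb Z_q$ gives, for each $v$,
$$\Pr(\chi(T)=v)\le\frac1q\sum_{j\in\mathbb Z_q}\ \prod_{w\ne1}\left|\cos\frac{\pi jw}{q}\right|^{|Z_w|}.$$
For $j\ne0$, the multiples of $j/q$ form a nontrivial subgroup of $\mathbb R/\mathbb Z$. So some $jw/q$ has distance at least $1/3$ from the integers. Replacing $w$ by $-w$ if necessary, we may assume $w\ne1$. The product for this $j$ is then at most $2^{-h}\le n^{-2}$. Hence
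$$\Pr(\chi(T)\in\{0,1\})\le2/q+2/n^2=O(\log n/n).\qquad\square$$

**Theorem 12.** *For all large $k$, there is a polytree with explicit tables, size polynomial in $k$, $k$ classes and $k-1$ independent uniform binary evidence variables, that is not orderable and has the following property. All but an $O(\log k/k)$ fraction of its $2^{k-1}$ evidence configurations belong to every refutation. In particular, $\rho(k)\ge(1-o(1))2^{k-1}$.*

*Proof.* Let $\gamma$ be the indicator function of the cutset of Lemma 11. It satisfies (2), and $\mathbf B_\gamma$ is not orderable by part 1 of Lemma 10.

Let $T$ be essential, and let $\pi$ have $T$ as its only prefix in $\mathcal F$. The inequality $|S\triangle U|<\gamma(U)$ holds only if $S=U\in\mathcal F$. By part 2 of Lemma 10, the only violation of $I_\pi$ is $((T,0),(T,1))$. Every refutation therefore contains both $(T,0)$ and $(T,1)$. □

After padding with isolated variables, these networks show that refutations cannot be bounded polynomially in the input size $s$ once $\omega(\log s)$ classes are allowed. The theorem also limits what a clever choice of orderings and witnesses can achieve.

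**Corollary 13.** *Every complete run on the network of Theorem 12 has at least $(1-o(1))2^{k-2}$ rounds.*

*Proof.* By Theorem 8, a complete run with $N$ rounds has at most $8kL$ double witnesses. It thus gives a refutation of size at most $2N+16kL$. □

### 5.3 Large violations

The decisive violations in Theorem 12 have size $1/(7n)$. Refutations can be almost as long even if every interpretation has a violation of constant size.

**Theorem 14.** *For every $\delta>0$ there is an $\eta>0$ such that the following holds for all large $k$. There is a polytree with explicit tables, size polynomial in $k$, $k$ classes and $k-1$ independent uniform binary evidence variables, in which every interpretation has a violation of size at least $\eta$, and every refutation has at least $2^{(1-\delta)k}$ configurations.*

*Proof.* Let $H$ be the binary entropy function. Choose $0<\alpha<1/4$ with $H(\frac12-\alpha)-H(\alpha)>1-\delta$. Put $g=\lceil\alpha n\rceil$ and
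$$\gamma(T)=\max\big(0,\ g-\big||T|-\lfloor n/2\rfloor\big|\big).$$
For large $n$ this function satisfies (2), and it depends only on the counter $|T|$. Every ordering has a prefix of size $\lfloor n/2\rfloor$, so part 1 of Lemma 10 gives the first assertion with $\eta=\alpha/7$.

Let $R$ be a refutation. By part 2 of Lemma 10, every $\pi$ has a prefix $S$ with $|S\triangle T|<\gamma(T)$ for some $(T,0)\in R$. This inequality implies that both $|S\triangle T|$ and $\big||S|-\lfloor n/2\rfloor\big|$ are at most $g-1<\alpha n$.

For fixed $T$ there are at most $2^{H(\alpha)n}$ such sets $S$. Each is a prefix of a uniformly random $\pi$ with probability
$$\binom n{|S|}^{-1}\le2^{-H(1/2-\alpha)n+O(\log n)}.$$
The union bound gives $|R|\ge2^{(H(1/2-\alpha)-H(\alpha))n-O(\log n)}$, which is at least $2^{(1-\delta)k}$ for large $k$. □

### 5.4 Long runs

Finally, the leading constant in our bound on $\lambda(k)$ is exact.

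**Theorem 15.** $\lambda(k)\ge2^{k-1}-1-\binom k2$. *Hence $\lambda(k)=(1+o(1))2^{k-1}$.*

*Proof.* Let $\Omega=[k]$. Consider the pairs $(r,A)$ with $1\le r\le k-1$ and $A\subseteq[r-1]$, where $A$ is not of the form $[t]$. Their number is $\sum_r(2^{r-1}-r)=2^{k-1}-1-\binom k2$.

The ordering $\sigma_{r,A}$ starts with $r$, continues with $A$ and then $[r-1]\setminus A$, each in increasing order, and ends with $r+1,\dots,k$. The vector $d_{r,A}$ has the entries

- $-1$ on $A$, and $1$ on $[r-1]\setminus A$;
- $|A|-\frac12$ at $r$, and $k$ on $r+1,\dots,k-1$;
- at the value $k$, the number that makes the sum zero.

Take a single uniform evidence variable with a value $0$ and a value for each pair. Let $p_0$ be uniform and $p_{(r,A)}=p_0+\theta d_{r,A}$, with a sufficiently small rational $\theta>0$. Then $\{\theta d_{r,A}\}$ is a test. It is a witness against $\sigma_{r,A}$, since $d_{r,A}$ is positive on $\{r\}$ and negative on $\{r\}\cup A$.

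An *inversion* of $A$ is a pair $(a,b)$ with $a\in A$, $b\in[r-1]\setminus A$ and $b<a$. List the pairs $(r,A)$ by increasing $r$, and for equal $r$ by nonincreasing number of inversions. Let $(r',A')$ come after $(r,A)$. We show that $d_{r,A}$ is positive on every nonempty proper prefix of $\sigma_{r',A'}$, so that the list is a run. Such a prefix contains $r'$ and omits $k$.

If $r'>r$, its value is at least $k-|A|>0$. If $r'=r$, its value is at least $|P\triangle A|-\frac12$, where $P$ is its intersection with $[r-1]$. So it suffices to show that $P\ne A$.

The set $P$ has the form $A'\cap[t]$ or $A'\cup[t]$. In both cases, every inversion of $P$ is an inversion of $A'$. If $P\ne A'$, the inversion $(\max A',\min([r-1]\setminus A'))$ is lost. Thus either $P=A'\ne A$, or $P$ has fewer inversions than $A'$, and hence fewer than $A$. This proves the lower bound, and Theorem 8 gives the asymptotic formula. □

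## 6 Conclusion

For monotonicity in distribution, in networks whose evidence configurations all have positive probability, we have shown that
$$(1-o(1))\,2^{k-1}\le\rho(k)\le(1+o(1))\,2^k,\qquad\lambda(k)=(1+o(1))\,2^{k-1}.$$

With few classes, the absence of a monotone ordering can always be explained to an expert by a few cases, however large the network is. With many classes, an explanation by cases may have to list almost every possible observation, even for a polytree of polynomial size. This lower bound concerns arguments based on the posteriors of listed configurations. It does not by itself exclude certificates that use the tables of the network in other ways.

We have not closed the factor of two between the bounds on $\rho(k)$. By Theorem 15, a better upper bound cannot come from a better bound on the length of arbitrary runs.
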